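# Average-Reward Offline RL with Bounded Transient Coverage Has Sample Complexity $\varepsilon^{-S}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate of tabular average-reward offline reinforcement learning when data from transient states are scarce. Zurek, Zamir and Chen (2025) obtain the rate $m^{-1/2}$ in the effective dataset size $m$, provided that every state receives enough additional samples. They also show that learning can fail without these samples, using examples whose action sets grow with $m$. We prove that for fixed state and action spaces, bounded policy hitting radius $T$, and any fixed number $k$ of additional samples, the minimax expected suboptimality is $\Theta(m^{-1/S})$, where $S$ is the number of states. Every state thus costs another factor of $1/\varepsilon$ in sample complexity. The lower bound uses $S$ unichain MDPs with two actions that differ at a single state-action pair. A new randomized algorithm matches its dependence on $m$ with no logarithmic loss. We also give nearly matching bounds on how the rate improves as $k$ grows.

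## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from a dataset that the learner cannot extend. For discounted and finite-horizon objectives, it suffices that the data cover the places a good policy visits. The average-reward objective is less forgiving. A learned policy runs forever, so a transition too rare to appear in the data may eventually carry it out of the covered region, and its gain then depends on whether it comes back.

Zurek, Zamir and Chen (2025), henceforth ZZC, formalized this through the coverage condition

$$n(s,\pi^\star(s))\ \ge\ m\,\mu^{\pi^\star}(s)+k\qquad\text{for all states } s. \tag{1}$$

Here $n$ counts samples, $\mu^{\pi^\star}$ is the stationary distribution of the target policy, and $k$ is the *transient coverage*. Suppose $\pi^\star$ has hitting radius at most $T$. Their Theorem 3.2 gives the optimal rate $\widetilde O(m^{-1/2})$ once $k$ exceeds $T^2$ times a logarithmic factor. Their Theorem 3.3 shows that for $k$ of order $T$, the suboptimality can remain $1/2$ however large $m$ is.

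That second theorem uses about $m/T$ actions. It therefore leaves open what happens when more data are collected for a problem of fixed size. The rate $m^{-1/2}$ might survive with a worse constant, or learning might remain impossible. We show that neither is the case.

### 1.1 Our contributions

Let $\mathcal R(m,k)$ be the minimax expected suboptimality under (1), with $S$ states, $A$ actions and hitting radius at most $T$. For all fixed $S,A\ge2$, $T\ge4$ and $k\ge0$, we prove that

$$\mathcal R(m,k)=\Theta\big(m^{-1/S}\big). \tag{2}$$

Accuracy $\varepsilon$ therefore requires $m=\Theta(\varepsilon^{-S})$, even with two actions and $T=4$. For $k=0$ and large enough $A$ and $T$, we sharpen this to $(AT)^{\Theta(S^2)}\varepsilon^{-S}$.

We also let $k\le m$ grow. Up to factors polylogarithmic in $m$, and with $T-3$ in place of $T$ in the lower bound,

$$\mathcal R(m,k)\ \approx\ m^{-1/2}+e^{-(1-1/S)k/T}\,m^{-1/S}. \tag{3}$$

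Finally, we identify which assumptions produce (2). Learning is impossible if $m$ is unknown, or if only the bias span of the target is bounded. If the diameter is bounded along with the hitting radius, the rate $m^{-1/2}$ returns.

### 1.2 Related work

We begin with average-reward offline RL. The closest work is ZZC, whose model we adopt. Our lower bounds build on their idea of combining an unobserved exit from the covered region with an unobserved way back. For fixed $S$, $A$ and $k$, we know of no earlier lower bound larger than order $m^{-1/2}$, and of no earlier upper bound tending to zero. Ozdaglar et al. (2024) and Gabbianelli et al. (2023) need only stationary coverage, but they bound the mixing times or bias spans of all policies.

In neighboring tabular models the accuracy exponent is two. This holds for discounted offline RL (Rashidinejad et al., 2022; Li et al., 2023), and for average-reward RL with a generative model (Zurek and Chen, 2026) or a controlled trajectory (Wang, 2026). Xiao et al. (2022) prove lower bounds exponential in $S$ for passively collected data without a coverage assumption. Their finite-horizon bound still scales as $\varepsilon^{-2}$.

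Several of our tools have precedents. Hierarchies of very small action probabilities appear in the study of patience in concurrent games (Hansen et al., 2009; Chatterjee and Ibsen-Jensen, 2014). Theorem 3.3 uses combination locks (Whitehead, 1991; Xiao et al., 2022). Reading a policy off an occupancy measure is classical (Puterman, 1994), and Solan and Vieille (2003) compare stationary distributions using flows across cuts.

## 2 Background and problem setup

### 2.1 Background

An MDP has $S\ge2$ states, $A\ge2$ actions, a transition kernel $P$ and rewards $r(s,a)\in[0,1]$. Policies are stationary and may be randomized. The gain $\rho^\pi(s)$ is the long-run average reward of $\pi$ from $s$, and $\rho^\star$ is the optimal gain. The suboptimality of $\pi$ is $\ell(\pi)=\|\rho^\star-\rho^\pi\|_\infty$, and $\pi$ is gain-optimal if $\ell(\pi)=0$.

Let $\eta_z$ be the first time $t\ge0$ at which the state is $z$. The policy hitting radius of ZZC is

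$$T_{\rm hit}(P,\pi)=\min_z\max_s\mathbb E_s^\pi[\eta_z].$$

When it is finite, $\pi$ has one recurrent class, a unique stationary distribution $\mu^\pi$, and a constant gain, which we treat as a scalar. An MDP is unichain if every policy has one recurrent class. Its diameter is $\max_{s,z}\min_\pi\mathbb E^\pi_s[\eta_z]$.

### 2.2 Offline RL setting

The dataset consists of $n(s,a)\ge0$ independent draws from each $P(\cdot\mid s,a)$, with $n$ fixed in advance. The empirical kernel is $\widehat P$, defined arbitrarily where $n(s,a)=0$.

Fix integers $T\ge4$, $m\ge3$ and $k\ge0$. Let $\mathcal C(m,k)$ be the set of instances $(P,r,n)$ that have a deterministic gain-optimal policy $\pi^\star$ satisfying (1) and $T_{\rm hit}(P,\pi^\star)\le T$. These are the hypotheses of ZZC's main theorem, with $k$ left free. An algorithm receives the dataset and $r,n,T,m,k$, may use randomness, and returns a policy $\widehat\pi$. We study

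$$\mathcal R(m,k)=\inf_{\text{algorithms}}\ \sup_{(P,r,n)\in\mathcal C(m,k)}\mathbb E\,\ell(\widehat\pi).$$

## 3 Main results

### 3.1 Algorithm

The algorithm keeps one guess about the target for each state. A *candidate centered at $z$* is a deterministic policy $\sigma$ together with an $S\times S$ stochastic matrix $Q$, subject to two conditions:

- the chain $Q$ hits $z$ from every state in expected time at most $T$;
- its stationary distribution $\nu$ satisfies $m\nu(s)\le n(s,\sigma(s))$ for all $s$.

The candidate's *gain* and *misfit* are

$$g=\sum_s\nu(s)r(s,\sigma(s)),\qquad b=1+\max_{s,s'}\,m\nu(s)\Big(\sqrt{Q(s,s')}-\sqrt{\widehat P(s'\mid s,\sigma(s))}\Big)^2 .$$

**Algorithm 1 (Ranked Occupancy Mixing).**

1. Set $k_0=\min\{k,\lfloor T\log m\rfloor\}$, $p=e^{-k_0/T}$, $\kappa=(pm)^{-1/S}$ and $\lambda=\max\{m^{-1/2},p\kappa\}$.
2. For each state that is the center of some candidate, select a candidate there maximizing the score $J=g-\lambda e^{b/2}$. Index the selections by $i=1,\dots,K$ so that $J_1\le\dots\le J_K$, and denote their centers by $z_i$.
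3. Call a transition $(s,a,s')$ *observed* if it occurs among the first $\min\{k_0,n(s,a)\}$ samples from $(s,a)$. Call a state a *root* if every state can reach it along observed transitions. Let $i^\circ$ be the largest $i$ for which $z_i$ is a root, or $\infty$ if there is none.
4. Set $L_i=\kappa^{-i}$ for $0\le i<i^\circ$, and $L_i=\kappa^{-i}/p$ for $i\ge i^\circ$.
5. With $w_i=L_i/b_i$, return $\widehat\pi(a\mid s)\propto F(s,a)$, where
$$F(s,a)=1+\sum_{i=1}^Kw_i\,\nu_i(s)\,\mathbb I\{\sigma_i(s)=a\}.$$

The maxima in step 2 exist because the candidate sets are compact and the score is continuous on them. For $k=0$, step 3 has no effect and $L_i=m^{i/S}$. We make no claim of computational efficiency.

### 3.2 Main theorem

**Theorem 3.1.** *There is an absolute constant $C$ such that the following hold on every instance in $\mathcal C(m,k)$.*

*(a) Algorithm 1, run with $0$ in place of $k$, satisfies*
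$$\mathbb E\,\ell(\widehat\pi)\le(SAT)^{CS}\,m^{-1/S}.$$

*(b) Algorithm 1 satisfies*
$$\mathbb E\,\ell(\widehat\pi)\le(SAT\log m)^{CS}\Big(m^{-1/2}+e^{-(1-1/S)k/T}m^{-1/S}\Big).$$

Part (a) uses no transient data and assumes nothing about policies other than the target. Its dependence on $A$ reconciles it with Theorem 3.3 of ZZC.

### 3.3 Lower bounds

Our central lower bound shows that the exponent $1/S$ cannot be improved.

**Theorem 3.2.** *Let $m\ge(6ST)^2$ and $0\le k\le m$. There exist $r$, $n$ and kernels $P_1,\dots,P_S$ with the following properties.*

1. *Each MDP $(P_j,r)$ is unichain, and the kernels agree except at one state-action pair.*
2. *Each $(P_j,r,n)$ belongs to $\mathcal C(m,k)$.*
3. *Writing $\mathbb P_j$ and $\ell_j$ for probability and suboptimality under $P_j$, every algorithm satisfies*
$$\max_j\ \mathbb P_j\Big(\ell_j(\widehat\pi)\ge\frac{m^{-1/S}}{6S}\Big)\ge\frac{e^{-k/(T-3)}}{4S}.$$

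*Moreover,*
$$\mathcal R(m,k)\ge\max\Big\{\frac{m^{-1/2}}{128},\ \frac{e^{-(1-1/S)k/(T-3)}}{24S^2}\,m^{-1/S}\Big\}. \tag{4}$$

Theorems 3.1 and 3.2 give (2) and (3). They also locate the transient coverage needed for expected suboptimality $\widetilde O(m^{-1/2})$. For $S\ge3$, to leading order in $m$, it lies between $T-3$ and $T$ times $\frac{S-2}{2(S-1)}\log m$.

The exponential prefactor in Theorem 3.1(a) is necessary too.

**Theorem 3.3.** *There is an absolute constant $c>0$ such that, for $A\ge6$ and $T\ge S$,*
$$\mathcal R(m,0)\ge c^S\min\big\{1,\ (AT/S)^{(S-1)/2}\,m^{-1/S}\big\}.$$

Suppose in addition that $T\ge S^2$ and that $AT$ exceeds an absolute constant. Then for small $\varepsilon$, the least $m$ with $\mathcal R(m,0)\le\varepsilon$ is $(AT)^{\Theta(S^2)}\varepsilon^{-S}$.

The last result examines the role of each assumption.

**Proposition 3.4.**

*(a) Fix $S,A,T,k$. If an algorithm is not given $m$, its worst-case expected suboptimality over $\mathcal C(m,k)$ does not tend to zero as $m\to\infty$.*

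*(b) Replace the hitting radius bound by the requirement that $\pi^\star$ have one recurrent class and bias span at most $1$. For $S=3$, $A=2$ and $k=0$, the minimax expected suboptimality is then at least $1/80$ for every $m$.*

*(c) Restrict $\mathcal C(m,0)$ to instances for which some $h\in[0,T]^S$ satisfies*
$$r(s,a)+\textstyle\sum_{s'}P(s'\mid s,a)h(s')\le\rho^\star+h(s)\quad\text{for all }s,a.$$
*For each $\delta\in(0,1)$, some algorithm then achieves $\ell(\widehat\pi)\le C(S,A,T,\delta)\,m^{-1/2}$ with probability at least $1-\delta$.*

The condition in (c) holds when the diameter is at most $T$, since the optimality equation then has a solution of span at most $T$ (Bartlett and Tewari, 2009). It constrains every action. The rate $m^{-1/S}$ is thus specific to fully single-policy assumptions, under which the gain-optimal target's bias need not solve the optimality equation.

## 4 Proof sketches

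### 4.1 Main theorem

Take $k=0$. One selected candidate shares its center with the target and scores nearly $\rho^\star$, but we do not know its rank. Time spent following higher-ranked candidates is harmless. Time spent following lower-ranked ones, or exploring, must be small.

We compare the true occupancy measure of $\widehat\pi$ with $F$ through their ratio $u$, which depends only on the state. Since $F\ge1$, the ratio falls by at most a bounded factor along any transition of non-negligible probability. Hence $u$ is within a bounded factor of its maximum at the target's center. Lower-ranked candidates have levels smaller by a factor $m^{-1/S}$, so they receive only that order of probability. A second cut argument shows that $u$ is nearly constant under each $\nu_i$, so each candidate delivers the gain it claims.

### 4.2 Lower bound

Arrange the states in a ladder, where staying at state $i$ pays $i/S$ and moving leads downward. Staying also slips downward with probability $1/m$. The only way up is one transition from state $1$ to an unknown state $j$, and the dataset may fail to show it.

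Let $y_i$ be the rate at which the learned policy leaves state $i$. If $j=1$, moving wastes reward, so accuracy $\varepsilon$ forces $y_1\lesssim\varepsilon$. If $j\ge2$, the policy must spend much longer at $j$ than at $j-1$, which forces $y_j\lesssim\varepsilon y_{j-1}$. Succeeding for all $j$ requires $1/m\le y_S\lesssim\varepsilon^S$.

## 5 Conclusion

With bounded transient coverage, single-policy average-reward offline RL is possible, and its accuracy exponent equals the number of states. Our results concern stationary output policies, as in ZZC. It remains open to determine the constant in the exponent of the prefactor, and to attain the rate in polynomial time.

## References

- P. Bartlett and A. Tewari (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*.
- K. Chatterjee and R. Ibsen-Jensen (2014). The complexity of ergodic mean-payoff games. arXiv:1404.5734.
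- G. Gabbianelli, G. Neu, N. Okolo and M. Papini (2023). Offline primal-dual reinforcement learning for linear MDPs. arXiv:2305.12944.
- K. A. Hansen, M. Koucký and P. B. Miltersen (2009). Winning concurrent reachability games requires doubly-exponential patience. *LICS*.
- G. Li, L. Shi, Y. Chen, Y. Chi and Y. Wei (2023). Settling the sample complexity of model-based offline reinforcement learning. arXiv:2204.05275.
- A. Ozdaglar, S. Pattathil, J. Zhang and K. Zhang (2024). Offline reinforcement learning via linear-programming with error-bound induced constraints. arXiv:2212.13861.
- M. Puterman (1994). *Markov Decision Processes*. Wiley.
- P. Rashidinejad, B. Zhu, C. Ma, J. Jiao and S. Russell (2022). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *IEEE Transactions on Information Theory* 68.
- E. Solan and N. Vieille (2003). Perturbed Markov chains. *Journal of Applied Probability* 40.
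- T. Wang (2026). Average-reward policy identification from a single continuing trajectory. arXiv:2610.20486.
- S. Whitehead (1991). A complexity analysis of cooperative mechanisms in reinforcement learning. *AAAI*.
- C. Xiao, I. Lee, B. Dai, D. Schuurmans and C. Szepesvári (2022). The curse of passive data collection in batch reinforcement learning. arXiv:2106.09973.
- M. Zurek and Y. Chen (2026). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.
- M. Zurek, G. Zamir and Y. Chen (2025). Optimal single-policy sample complexity and transient coverage for average-reward offline RL. arXiv:2506.20904.

## A Additional notation and guide to appendices

We write $e_s$ for the point mass at $s$. For a matrix $G$ and sets of states $U,U'$, let $G(U,U')=\sum_{x\in U,y\in U'}G(x,y)$. Call $G$ *balanced* if $G(U,U^c)=G(U^c,U)$ for every $U$. The stationary flow $\nu(x)Q(x,y)$ of any Markov chain is balanced.

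A *path* is a sequence $s_0,a_0,s_1,\dots,s_l$ with distinct states and $P(s_{t+1}\mid s_t,a_t)>0$ for all $t$. Its *cost* is $\prod_t1/P(s_{t+1}\mid s_t,a_t)$. Let $\Lambda(z)$ be the maximum over $s$ of the least cost of a path from $s$ to $z$.

Appendices B, C and D prove Theorems 3.1, 3.2 and 3.3. Appendix E proves Proposition 3.4.

## B Proof of main theorem

Let $s^\star$ attain the minimum in the definition of $T_{\rm hit}(P,\pi^\star)$.

### B.1 Concentration

Define
$$\xi=1+\max_{s,a,s'}n(s,a)\Big(\sqrt{\widehat P(s'\mid s,a)}-\sqrt{P(s'\mid s,a)}\Big)^2.$$
The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$. Chernoff's bound, a union bound and integration therefore give

$$\mathbb P(\xi>1+t)\le2S^2Ae^{-t},\qquad\mathbb Ee^{\xi/2}\le4S^2A,\qquad\mathbb E\xi^{2S}\le(4S)^{2S}\cdot4S^2A. \tag{5}$$

By (1), $\pi^\star$ with its true transition matrix is a candidate centered at $s^\star$, and its misfit is at most $\xi$. Hence $s^\star=z_{j^\star}$ for some $j^\star$, and

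$$J_{j^\star}\ge\rho^\star-\lambda e^{\xi/2}. \tag{6}$$

Put $\widetilde Q_i(x,y)=P(y\mid x,\sigma_i(x))$ and $d_i=b_i\xi/m$. Passing through $\widehat P$ and using $m\nu_i(x)\le n(x,\sigma_i(x))$, we obtain

$$\nu_i(x)\Big(\sqrt{Q_i(x,y)}-\sqrt{\widetilde Q_i(x,y)}\Big)^2\le\frac{2(b_i-1)+2(\xi-1)}m\le2d_i. \tag{7}$$

Since $|v-v'|\le2|\sqrt v-\sqrt{v'}|$ on $[0,1]$, it follows that

$$\nu_i(x)\,|Q_i(x,y)-\widetilde Q_i(x,y)|\le3\sqrt{\nu_i(x)d_i}. \tag{8}$$

### B.2 Policy hitting radius lemmas

**Lemma B.1.** *We have $\Lambda(s^\star)\le(ST)^{S-1}$, and $s^\star$ is a root with probability at least $1-Sp$.*

*Proof.* Let $\tau(s)=\mathbb E^{\pi^\star}_s[\eta_{s^\star}]\in[0,T]$. From $s\ne s^\star$, one step of $\pi^\star$ decreases $\tau$ by $1$ in expectation and never by more than $T$. So it strictly decreases $\tau$ with probability at least $1/T$, and some decreasing transition has probability at least $1/(ST)$. Following such transitions gives a path to $s^\star$, which proves the first claim.

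Since $n(s,\pi^\star(s))\ge k_0$, the probability that no decreasing transition from $s$ is observed is at most $(1-1/T)^{k_0}\le p$. A union bound proves the second claim. ∎

**Lemma B.2.** *A candidate centered at $z$ has $\nu(z)\ge1/(T+1)$. For every set $U$ with $z\notin U$,*
$$\nu(U)\le T\sum_{x\notin U,\,y\in U}\nu(x)Q(x,y).$$

*Proof.* The mean return time to $z$ equals $1/\nu(z)$ and is at most $T+1$. Next let $\tau(x)\in[0,T]$ be the expected time for $Q$ to reach $U^c$ from $x$. The function $\tau-Q\tau$ equals $1$ on $U$ and is at least $-T\sum_{y\in U}Q(x,y)$ at $x\notin U$. Its mean under $\nu$ is zero. ∎

### B.3 Controlling the stationary distribution

Sections B.3 and B.4 use only two properties of the parameters:
$$\lambda\ge m^{-1/2},\qquad 1=L_0\le L_1\le\dots\le L_K\le m.$$
Algorithm 1 has both, because $K\le S$, $1/m\le p\le1$ and $\kappa^{-S}/p=m$. The second implies $w_id_i\le\xi$.

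The policy $\widehat\pi$ has full support, so it reaches $s^\star$ from every state and has a unique stationary distribution $\widehat\mu$. Set
$$u(s)=\frac{\widehat\mu(s)}{\sum_aF(s,a)},\qquad\bar u=\max_su(s),\qquad M_i=w_iu(z_i).$$
The stationary probability of $(s,a)$ is $u(s)F(s,a)$. Thus $\sum_iM_i\nu_i(z_i)\le1$, and Lemma B.2 gives $\sum_iM_i\le2T$.

Define
$$W(x,y)=\sum_iw_i\nu_i(x)Q_i(x,y),\qquad\widetilde W(x,y)=\sum_iw_i\nu_i(x)\widetilde Q_i(x,y).$$
The matrix $W$ is balanced. So is the stationary flow of $\widehat\pi$, which equals
$$f(x,y)=u(x)\Big(\widetilde W(x,y)+\sum_aP(y\mid x,a)\Big).$$

**Lemma B.3.** *Let $\Gamma=36S^4A\xi$. Then $P(s'\mid s,a)\,u(s)\le\Gamma u(s')$ for all $s,a,s'$. Consequently $\bar u\le\Gamma^{S-1}\Lambda(z)u(z)$ whenever $\Lambda(z)<\infty$.*

*Proof.* By (7) and the Euclidean triangle inequality, $\sqrt{W(U,U')}$ and $\sqrt{\widetilde W(U,U')}$ differ by at most $\sqrt{2S^3\xi}$ for all $U,U'$. As $W$ is balanced,
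$$\sqrt{\widetilde W(U^c,U)}\le\sqrt{\widetilde W(U,U^c)}+2\sqrt{2S^3\xi}.$$
Put $\theta=1+1/S$. Squaring and using $(v+v')^2\le\theta v^2+(1+S)v'^2$ gives

$$\widetilde W(U^c,U)\le\theta\,\widetilde W(U,U^c)+12S^4\xi. \tag{9}$$

The $S$ intervals $(\theta^lu(s'),\theta^{l+1}u(s')]$, for $0\le l<S$, are disjoint and exclude $u(s')$. So one of them, say $(t,\theta t]$, contains no value of $u$. Here $u(s')\le t\le e\,u(s')$.

If $u(s)\le t$, the first claim is immediate. Otherwise $U=\{x:u(x)>t\}$ contains $s$ but not $s'$, and $u\ge\theta t$ on $U$. Therefore
$$\theta t\,\widetilde W(U,U^c)+u(s)P(s'\mid s,a)\le f(U,U^c)=f(U^c,U)\le t\big(\widetilde W(U^c,U)+SA\big).$$
By (9), $u(s)P(s'\mid s,a)\le t(12S^4\xi+SA)\le\Gamma u(s')$. Applying this along a path proves the second claim. ∎

**Lemma B.4.** *The quantity $V=\sum_iw_i\sum_x\nu_i(x)|u(x)-u(z_i)|$ satisfies*
$$V\le6S^3T\sum_iM_i\sqrt{d_i}+11S^6AT^2\xi\,\bar u.$$

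*Proof.* Let $v_1>\dots>v_N$ be the distinct values of $u$, and let $U_l=\{u\ge v_l\}$ for $l<N$. Then $|u(x)-u(z_i)|$ is the sum of $v_l-v_{l+1}$ over those $l$ for which $U_l$ separates $x$ from $z_i$. Apply Lemma B.2 to whichever side of each cut omits $z_i$. Since each candidate's flow is balanced,
$$V\le T\sum_{l<N}(v_l-v_{l+1})\,W(U_l,U_l^c).$$

Write $G(x,y)=u(x)W(x,y)$. Using in turn the balance of $W$, the balance of $f$, and (8),
$$\begin{aligned}(v_l-v_{l+1})W(U_l,U_l^c)&\le G(U_l,U_l^c)-G(U_l^c,U_l)\\&\le\sum_{x,y}|G(x,y)-f(x,y)|\\&\le3S\sum_{i,x}w_iu(x)\sqrt{\nu_i(x)d_i}+SA\bar u.\end{aligned}$$
With $\beta=3S^2T$, this yields
$$V\le\beta\sum_{i,x}w_iu(x)\sqrt{\nu_i(x)d_i}+S^2AT\bar u.$$

The triangle and AM–GM inequalities give
$$\beta u(x)\sqrt{\nu_i(x)d_i}\le\beta u(z_i)\sqrt{d_i}+\tfrac12\nu_i(x)|u(x)-u(z_i)|+\tfrac12\beta^2d_i\bar u.$$
Multiplying by $w_i$, summing, and using $w_id_i\le\xi$, we find
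$$V\le\beta S\sum_iM_i\sqrt{d_i}+\tfrac12V+\big(\tfrac12\beta^2S^2\xi+S^2AT\big)\bar u.$$
Rearranging proves the lemma. ∎

### B.4 Error analysis

**Lemma B.5.** *Let $1\le j\le j'\le K$ with $\Lambda(z_{j'})<\infty$, and put*
$$X=6S^3T\xi+19S^6AT^2\xi\,\Gamma^{S-1}\Lambda(z_{j'})\frac{L_{j-1}}{\lambda L_{j'}}.$$
*Then $\rho^{\widehat\pi}\ge J_j-2T\lambda X\min\{2X,\log m\}$.*

*Proof.* We may assume $J_j\ge0$, so that $|r-J_j|\le1$. Expanding $F$ and applying Lemma B.4,
$$\begin{aligned}\rho^{\widehat\pi}-J_j&=\sum_{s,a}u(s)F(s,a)\big(r(s,a)-J_j\big)\\&\ge\sum_iM_i(g_i-J_j)-V-SA\bar u\\&\ge\sum_iM_i\big(g_i-J_j-6S^3T\sqrt{d_i}\big)-12S^6AT^2\xi\bar u.\end{aligned}$$

For $i<j$, use $g_i-J_j\ge-1$, $\sqrt{d_i}\le b_i\xi$ and $b_iM_i\le L_{j-1}\bar u$. These show that the $i$th summand is at least $-7S^3T\xi L_{j-1}\bar u$. For $i\ge j$, we have $g_i-J_j\ge\lambda e^{b_i/2}$ and $\sqrt{d_i}\le\lambda b_i\xi$. Hence
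$$\rho^{\widehat\pi}-J_j\ge\lambda\sum_{i\ge j}M_i\big(e^{b_i/2}-6S^3T\xi b_i\big)-19S^6AT^2\xi L_{j-1}\bar u.$$

Lemma B.3 gives $\bar u\le\Gamma^{S-1}\Lambda(z_{j'})\,b_{j'}M_{j'}/L_{j'}$. The last term can therefore be absorbed into the summand $i=j'$:
$$\rho^{\widehat\pi}-J_j\ge-\lambda\sum_{i\ge j}M_i\big(Xb_i-e^{b_i/2}\big).$$
Each bracket is at most $2X^2$, because $e^{b/2}\ge b^2/8$. It is also at most $X\log m$, because $\lambda e^{b_i/2}\le g_i-J_j\le1$ forces $b_i\le\log m$. Finally, $\sum_iM_i\le2T$. ∎

### B.5 Completing the proof

*Part (a).* Here $p=1$ and $L_{i-1}/L_i=\lambda=m^{-1/S}$. Apply Lemma B.5 with $j=j'=j^\star$. By Lemma B.1, $X\le(SAT)^{O(S)}\xi^S$. Together with (6), this gives
$$\ell(\widehat\pi)\le m^{-1/S}\big(e^{\xi/2}+(SAT)^{O(S)}\xi^{2S}\big).$$
Take expectations using (5).

*Part (b).* Let $Z$ be the total cost of all paths whose transitions are all observed. The transitions of a path start from distinct states, so they are observed independently. Each is observed with probability at most $k_0$ times its transition probability. Hence
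$$\mathbb EZ\le\sum_{l=0}^{S-1}S(SAk_0)^l\le S^2(SAT\log m)^S.$$

We apply Lemma B.5 in one of two ways.

- If $s^\star$ is a root, take $j=j'=i^\circ\ge j^\star$. Then $\Lambda(z_j)\le Z$ and $L_{j-1}/L_j=p\kappa\le\lambda$.
- Otherwise take $j=j'=j^\star$. Then $\Lambda(z_j)\le(ST)^{S-1}$ and $L_{j-1}/L_j\le\kappa\le\lambda/p$.

In both cases $J_j\ge J_{j^\star}$. The event $\mathcal E=\{\xi\le1+\log(2S^2Am)\}$ has probability at least $1-1/m$, and on it
$$X\le(SAT\log m)^{O(S)}\big(1+Z+p^{-1}\mathbb I\{s^\star\text{ is not a root}\}\big).$$
By (5), (6) and Lemma B.1,
$$\mathbb E\,\ell(\widehat\pi)\le\frac1m+4S^2A\lambda+2T\lambda\log m\cdot\mathbb E[X\mathbb I_{\mathcal E}]\le(SAT\log m)^{O(S)}\lambda.$$
If $k_0=k$, then $p\kappa=e^{-(1-1/S)k/T}m^{-1/S}$. Otherwise $p\kappa\le p\le e/m$. Either way, (b) follows. ∎

## C Proof of Theorem 3.2

**Step 1: MDP construction.** The states are $1,\dots,S$. One action is called `move`, and all the others are copies of an action `stay`. Put $q=1/(T-2)$ and $\omega_i=\frac12e_{i-1}+\frac12e_1$. The rewards and the kernel $P_j$ are as follows.

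| State | Action | Reward | Next-state distribution |
|---|---|---|---|
| $i\ge2$ | `stay` | $i/S$ | $(1-\frac1m)e_i+\frac1m\omega_i$ |
| $i\ge2$ | `move` | $0$ | $\omega_i$ |
| $1$ | `stay` | $1/S$ | $e_1$ |
| $1$ | `move` | $0$ | $(1-q)e_1+qe_j$ |

Only the last row depends on $j$. Every policy reaches state $1$ from every state, so the MDP is unichain and states above $j$ are transient.

Let $\pi_j$ stay at $j$ and move elsewhere. It reaches $\{1,j\}$ in at most $2$ expected steps, and it goes from $1$ to $j$ in at most $T-2$. Thus $T_{\rm hit}(P_j,\pi_j)\le T$.

We check that $\pi_j$ is gain-optimal. For $j=1$ this is clear, since state $1$ is absorbing. Let $j\ge2$. A deterministic policy that moves at state $1$ goes through independent cycles. Each cycle spends $T-2$ expected steps at state $1$ and enters $i\in\{2,\dots,j\}$ with probability $2^{i-j}$, whichever actions are used.

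Under $\pi_j$, a cycle spends $m$ expected steps at $j$ and at most $T-1$ elsewhere. Its gain $\rho_j$ and stationary distribution therefore satisfy

$$\frac jS-\frac{T-1}m\le\rho_j\le\frac jS,\qquad\mu^{\pi_j}(1)\le\frac{T-2}m. \tag{10}$$

Entering $i$ adds $m(i/S-\rho_j)$ to the expected cycle sum of $r-\rho_j$ if the policy stays there, and $-\rho_j$ if it moves. The former is nonnegative for $i=j$ and at most $T-1-m/S\le-1$ for $i<j$. So $\pi_j$ maximizes this sum, with value zero, and no policy that moves at state $1$ has larger gain. A policy that stays at state $1$ has gain $1/S\le\rho_j$.

**Step 2: dataset construction.** Set $n(1,\texttt{move})=k+T-2$, and $n=m+k$ at every other pair. By (10), condition (1) holds for all $j$. This proves properties 1 and 2.

Let $\mathcal B$ be the event that every sample from $(1,\texttt{move})$ equals $1$. For each $j$,
$$\mathbb P_j(\mathcal B)\ge(1-q)^{k+T-2}\ge p_0:=\tfrac14e^{-k/(T-3)}.$$
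Conditionally on $\mathcal B$, the data have law $\mathbb P_1$. Hence, as measures on the data and the algorithm's randomness,

$$\mathbb P_j\ge p_0\,\mathbb P_1. \tag{11}$$

**Step 3: no policy does well in all MDPs.** Fix a policy, and let $x_i$ be its probability of moving at state $i$. Put $y_1=x_1$, and $y_i=x_i+(1-x_i)/m\ge1/m$ for $i\ge2$. The probability of leaving state $i$ in one step is exactly $y_i$ for $i\ge2$, and at most $y_1$ for $i=1$.

Under $P_1$ we have $\ell_1=y_1/S$. For $j\ge2$, let $\mu$ be the policy's stationary distribution under $P_j$. The flow from $j$ into $j-1$ is at most the flow out of $j-1$, so
$$\tfrac12\mu(j)y_j\le\mu(j-1)y_{j-1}\le(1-\mu(j))y_{j-1}.$$
The policy's gain is at most $j/S-(1-\mu(j))/S$. By (10),

$$\ell_j\ge\frac1S\cdot\frac{y_j}{y_j+2y_{j-1}}-\frac Tm. \tag{12}$$

Take any $\theta\in[1/m,1]$ and set $\zeta=(\theta m)^{-1/S}\in[m^{-1/2},1]$. Either $y_1\ge\theta\zeta$, or $y_j\ge\zeta y_{j-1}$ for some $j\ge2$. Otherwise we would have $y_S<\theta\zeta^S=1/m$. In the second case, (12) and $m\ge(6ST)^2$ give $\ell_j\ge\zeta/(3S)-T/m\ge\zeta/(6S)$. Every policy thus satisfies

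$$\ell_1\ge\frac{\theta\zeta}S\qquad\text{or}\qquad\max_{j\ge2}\ell_j\ge\frac\zeta{6S}. \tag{13}$$

**Step 4: from policies to algorithms.** With $\theta=1$, (11) and (13) give
$$\sum_j\mathbb P_j\Big(\ell_j\ge\frac{m^{-1/S}}{6S}\Big)\ge p_0\sum_j\mathbb P_1\Big(\ell_j\ge\frac{m^{-1/S}}{6S}\Big)\ge p_0.$$
This proves property 3. If $p_0\ge1/m$, we may instead take $\theta=p_0$ and obtain
$$S\max_j\mathbb E_j\ell_j\ge\mathbb E_1\Big[\ell_1+p_0\sum_{j\ge2}\ell_j\Big]\ge\frac{p_0^{1-1/S}m^{-1/S}}{6S}.$$
This proves the second bound in (4). If $p_0<1/m$, that bound is below $1/(6S^2m)$ and follows from the first.

**Step 5: the $m^{-1/2}$ term.** We use a standard two-point argument. Give reward $1$ at state $2$ and reward $0$ elsewhere, and let all states other than $1$ lead to state $1$. At state $1$, a hidden action $a^\star\in\{1,2\}$ leads to state $2$ with probability $\frac12+\epsilon$, and every other action does so with probability $\frac12$. Otherwise the state is unchanged. With $n\equiv2m$, both instances lie in $\mathcal C(m,k)$.

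A policy that leaves state $1$ with probability $v$ has gain $v/(1+v)$, so $\ell(\pi)\ge\epsilon(1-\pi(a^\star\mid1))/4$. For $\epsilon=1/(8\sqrt m)$, the KL divergence between the two data laws is at most $20m\epsilon^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The two values of $\mathbb E[1-\widehat\pi(a^\star\mid1)]$ therefore sum to at least $1/2$, and $\mathcal R(m,k)\ge\epsilon/16$. ∎

## D Proof of Theorem 3.3

**Step 1: MDP and dataset construction.** Each state $i\in\{1,\dots,S\}$ has two stay actions, each with reward $i/S$ and $m$ samples. It also has $B=A-2\ge4$ move actions, with reward $0$ and no samples.

An instance is specified by a state $j$, a stay action $\iota$, and move actions $a_1,\dots,a_S$ called keys. Write $j^-=\max\{j-1,1\}$. Any probability not assigned below goes to a self-loop.

- At $i>j$, moves lead to $j$, and stays lead to $j$ with probability $1/m$.
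- At $j$, moves lead to $j^-$, and the stay other than $\iota$ leads to $j^-$ with probability $1/m$.
- At $i<j$, the key $a_i$ leads with probability $S/T$ to $i-1$, or to $j$ if $i=1$. All other moves lead to $j-1$.

The policy that uses $\iota$ at $j$ and the keys elsewhere is absorbed at $j$ in expected time at most $T$. It is gain-optimal because states above $j$ are always transient. So every instance lies in $\mathcal C(m,0)$.

With probability at least $(1-1/m)^{2Sm}\ge16^{-S}$, all samples are self-loops. On this event the law of the output does not depend on the instance.

**Step 2: no policy does well in all MDPs.** Fix a policy $\pi$, and let $x_i$ be its total probability of moving at $i$. Draw $\iota$ and the keys independently and uniformly. With probability at least $2^{-S-1}$, we have $\pi(\iota\mid S)\le1/2$ and $\pi(a_i\mid i)\le2x_i/B$ for all $i$. Assume this event holds.

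If $x_{j-1}=0$ for some $j\ge2$, then state $j-1$ is absorbing in instance $j$, and $\ell_j\ge1/S$. So suppose $x_1,\dots,x_{S-1}>0$.

For $j\ge2$, let $y_j$ be the probability of leaving $j$ in instance $j$. Then $y_j\ge x_j$ and $y_S\ge1/(2m)$. Let $\mu$ be any stationary distribution of $\pi$ in that instance, and put $\gamma=4S/(BT)$. The flow along the key transition out of $i<j$ is
$$\phi_i=\mu(i)\pi(a_i\mid i)S/T\le\gamma\,\mu(i)x_i/2.$$
A state $i<j-1$ has inflow $\phi_{i+1}$ and outflow at least $\mu(i)x_i/2$, so $\phi_i\le\gamma\phi_{i+1}$. Balancing flows at $j$ now gives
$$\mu(j)y_j=\phi_1\le\gamma^{j-1}(1-\mu(j))x_{j-1}.$$

Set $R_j=y_j/(\gamma^{j-1}x_{j-1})$ for $j\ge2$, and $R_1=x_1$. Since $\ell_j\ge(1-\mu(j))/S$ for $j\ge2$ and $\ell_1=x_1/S$, we have $\ell_j\ge\min\{1,R_j\}/(2S)$ for every $j$. Moreover,
$$\prod_jR_j\ge\frac{\gamma^{-S(S-1)/2}}{2m},$$
so some $R_j$ is at least the $S$th root of the right side.

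**Step 3: averaging.** Drawing $j$ uniformly as well, we conclude that
$$\mathcal R(m,0)\ge\frac{16^{-S}\,2^{-S-1}}{2S^2}\min\big\{1,\ \gamma^{-(S-1)/2}(2m)^{-1/S}\big\}.$$
The theorem follows from $1/\gamma\ge AT/(6S)$. ∎

## E Proof of Proposition 3.4

*Part (a).* Suppose the worst-case expected suboptimality $\psi(m)$ tends to zero. Fix $m\ge(6ST)^2$ and take the instances of Appendix C, with $n(1,\texttt{stay})$ raised to $m'+k$ for some $m'\ge m$. They remain in $\mathcal C(m,k)$, and (11) still holds.

Since $\mu^{\pi_1}=e_1$, the first instance also lies in $\mathcal C(m',k)$. Thus $\mathbb E_1y_1\le S\psi(m')$, and $\mathbb P_1(y_1\le1/m)\ge1/2$ for large $m'$. On that event $y_2\ge y_1$, so (12) gives $\ell_2\ge1/(6S)$. By (11), $\psi(m)\ge p_0/(12S)$ for all large $m$, a contradiction.

*Part (b).* States $1,2,3$ have rewards $1,1,0$, and two actions $a_1,a_2$ are hidden. Unassigned probability again goes to self-loops.

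- At state $1$, the action other than $a_1$ leads to state $2$ with probability $1/m$.
- At state $2$, action $a_2$ leads to state $1$ with probability $1/m$, and the other action leads to state $3$.
- State $3$ leads to state $2$.

Playing $a_1$ and $a_2$ gives gain $1$, stationary distribution $e_1$ and bias $(0,0,-1)$. Provide $m$ samples for each action at state $1$ and none elsewhere.

With probability at least $1/4$, all samples are self-loops. Given this, for uniformly random $a_1,a_2$, the output assigns probability at most $1/2$ to each of them with probability at least $1/4$. Its stationary distribution then has $\mu(1)\le\mu(2)\le2\mu(3)$, so $\ell=\mu(3)\ge1/5$. The expected suboptimality is at least $1/80$.

*Part (c).* Run step 2 of Algorithm 1 with $\lambda=m^{-1/2}$. The assumed inequality, stationarity of $\nu_i$, and (8) give
$$g_i\le\rho^\star+\nu_i(Q_i-\widetilde Q_i)h\le\rho^\star+3S^2T\lambda b_i\xi.$$
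Since $e^{b/2}\ge b^2/8$, every score satisfies $J_i\le\rho^\star+18S^4T^2\xi^2\lambda$.

Put $\xi_0=1+\log(2S^2A/\delta)$ and $\Delta=18S^4T^2\xi_0^2+e^{\xi_0/2}$. Let $j$ be the least index with $J_j\ge J_K-\Delta\lambda$. Run step 5 with $L_i=1$ for $i<j$ and $L_i=m$ for $i\ge j$.

By (5), $\xi\le\xi_0$ with probability at least $1-\delta$. On this event, (6) and the score bound give $j\le j^\star$ and $J_j\ge\rho^\star-2\Delta\lambda$. Apply Lemma B.5 with $j'=j^\star$. Since $L_{j-1}/(\lambda L_{j^\star})\le1$, Lemma B.1 bounds $X$ in terms of $S,A,T,\delta$ alone. Hence $\ell(\widehat\pi)\le(2\Delta+4TX^2)\,m^{-1/2}$, as required. ∎
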